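\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Polylogarithmic Margin Suffices to Schedule Non-Preemptive Loads on Any Network under DC Power Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dahlin and Jain showed that the convex relaxation of a market for non-preemptive loads is exact, on one or two buses, when each load is replaced by an infinite population. We prove a finite population version for every network under the lossless DC power flow model. Suppose there are $n$ buses, and each load draws constant power at most $l$ for at most $\tau$ slots. Then every relaxed schedule is the mean of a lottery over binary schedules, each of which matches all line flows and the total demand in all slots to within $\Delta=O(l\log(2n)\log(2\tau))$. The bound does not depend on the number of loads, the horizon, the topology or the susceptances. It is optimal up to a constant factor when either $\tau$ or $n\geq2$ is bounded, and the product of logarithms cannot be replaced by their sum. If participants are price taking, and the line limits and the free renewable output at one bus are at least $F\geq8\Delta$, we obtain a nodal pricing mechanism that in every realization is feasible, is individually rational, runs no deficit, and attains a fraction $1-8\Delta/F$ of the relaxed optimal welfare.
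\end{abstract}

\begin{IEEEkeywords}
Power systems economics, flexible loads, nodal pricing, discrepancy
\end{IEEEkeywords}

\section{Introduction}
A growing share of electricity demand comes from devices whose owners care that a task is completed, and care less about when. Grid operators would like to move this demand toward hours of plentiful renewable supply and away from congested lines. Many such devices are \emph{non-preemptive}: their start time can be chosen, but they must then run to completion. Scheduling them is an integer program, and market clearing prices need not exist.

The usual remedy is to relax the integer constraints. The relaxation supplies prices, but it splits loads among several start times, so its solution must be rounded. On a network, the rounding errors compete for line capacity, and in a meshed network one load may affect every line. How much capacity must be held back to absorb these errors? How does that amount grow with the population, the horizon and the grid? Can the rounded schedule still be supported by prices?

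The pricing of non-preemptive loads through convex programs is studied in \cite{gupta}, and a fluid relaxation that is asymptotically optimal for large populations is given in \cite{qin}. More recently, \cite{davoudi} rounds a relaxed schedule with suboptimality independent of the number of loads, and decentralizes the result with the marginal prices of the relaxation. That guarantee concerns the cost of an aggregate load profile rather than line limits.

For general nonconvex markets, approximate equilibria follow from the Shapley--Folkman lemma \cite{starr}. The markup mechanism of Milgrom and Watt \cite{milgrom} clears a convexified market with a reserve of each good and then rounds, a plan that we also follow. Its reserve grows as the square root of the number of goods, of which there are $nT$ for $n$ buses and $T$ slots. The implementation for DC networks in \cite{ahunbay} omits this reserve because it can make the problem infeasible.

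Discrepancy theory offers other bounds. For demands at most $l$ and durations at most $\tau$, the Koml\'os bound recently proved by Guo, Fang and Lu (see \cite{guo,karingula}) gives flow errors $O(l\sqrt{n\tau})$. The factorization method of \cite{mnt}, combined with Kirchhoff's description of an electrical flow as an average of tree flows, would give $O(l\log(2n)\log(2\tau)\sqrt{\log(2nT)})$, which grows with the horizon. Jiang and Reis \cite{jiang} bound discrepancy through subdeterminants. Together with Lemma~\ref{lem:minors} below, their theorem gives the order of our bound in the case of a single slot.

Our starting point is the work of Dahlin and Jain \cite{dahlin}. They replace each load by $N$ scaled copies and prove that the relaxation becomes exact as $N\to\infty$ (their Theorem~4). In that limit they give an efficient, ex-post individually rational and budget balanced mechanism (their Theorem~5). The argument rests on the law of large numbers and does not ensure feasibility for finite $N$. They treat one and two buses, and leave larger networks open.

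\subsection{Statement of Contributions}
We extend these two theorems to finite populations on arbitrary networks, under lossless DC power flow.
\begin{itemize}
\item We implement any relaxed schedule by a lottery whose flow errors never exceed $\Delta=O(l\log(2n)\log(2\tau))$. No two loads need be alike (Theorem~\ref{thm:round}).
\item For price taking participants, we give a mechanism that is feasible, individually rational, free of deficit and $(1-8\Delta/F)$-efficient in every realization. Here $F$ is the least of the line limits and the free outputs at a reference bus, and we require $F\geq8\Delta$ (Theorem~\ref{thm:mech}). Under replication the loss is $O(1/N)$.
\item We show that each logarithmic factor in the margin is necessary on its own, as is the rate $1/N$ (Theorem~\ref{thm:lower}).
\item Using theorems of Banaszczyk and Wei, we show that for radial networks with at most $K$ buses and $K$ slots, the best flow error achievable by a lottery has worst case order $l\log^{3/2}K$ (Theorem~\ref{thm:radial}).
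\end{itemize}
We do not determine the exact order for meshed networks when $n$ and $\tau$ grow together.

\section{Problem Formulation}
The network is a connected simple graph with buses $1,\dots,n$ and arbitrarily oriented lines $e\in E$. Line $e$ has susceptance $B_e>0$ and limit $F_e>0$. The time slots are $1,\dots,T$. All participants are price taking and report truthfully. The price at bus $b$ in slot $t$ is $p_{bt}$. We write $\log$ for the base two logarithm.

\subsection{Market Entity Problems}
\subsubsection{Loads}
Load $i\in\{1,\dots,M\}$ is located at bus $b_i$ and draws power $l_i>0$ for $\tau_i\leq T$ consecutive slots. Let $l=\max_il_i$ and $\tau=\max_i\tau_i$. The \emph{options} of load $i$ are the start times $s=1,\dots,T-\tau_i+1$, together with $s=0$ for no service. Let $a_{ist}=1$ if $1\leq s\leq t<s+\tau_i$, and $a_{ist}=0$ otherwise. Option $s$ has an arbitrary value $v_{is}\in\mathbb{R}$, with $v_{i0}=0$. The load solves
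\[
(\text{CONS}_i)\qquad U_i=\max_s\Big(v_{is}-l_i\sum_ta_{ist}\,p_{b_it}\Big).
\]
The set of \emph{relaxed schedules} is $\X=\{x\geq0:\sum_sx_{is}=1\ \forall\,i\}$. A schedule is \emph{binary} if all its entries are $0$ or $1$. The demand at bus $b$ in slot $t$ is
\[
d_{bt}(x)=\sum_{i:\,b_i=b}l_i\sum_sa_{ist}x_{is}.
\]

\subsubsection{Generators}
The output at bus $b$ in slot $t$ satisfies $0\leq q_{bt}\leq Q_{bt}$, where $Q_{bt}\in[0,\infty]$. Its cost $c_{bt}:\mathbb{R}_+\to\mathbb{R}_+$ is convex and nondecreasing, with $c_{bt}(0)=0$. The generator solves
\[
(\text{GEN}_{bt})\qquad \phi_{bt}=\max_{0\leq q\leq Q_{bt}}\big(p_{bt}q-c_{bt}(q)\big).
\]
As in \cite{dahlin}, bus 1 has free renewable output $g_t>0$, so $Q_{1t}\geq g_t$ and $c_{1t}(g_t)=0$. Let $F$ be the least of all the numbers $F_e$ and $g_t$.

\subsubsection{ISO}
The independent system operator (ISO) enforces the network constraints. Let $H_{eb}$ be the DC flow on line $e$ when one unit is injected at bus 1 and withdrawn at bus $b$. Thus $H_{e1}=0$ for $e\in E$. We append a row $e=0$ with $H_{0b}=1$ for all $b$, and set
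\[
f_{et}(x,q)=\sum_bH_{eb}\big(d_{bt}(x)-q_{bt}\big),\qquad e\in E\cup\{0\}.
\]
An allocation $(x,q)$ with $x\in\X$ and $0\leq q\leq Q$ is \emph{feasible} if $f_{0t}=0$ and $|f_{et}|\leq F_e$ for all $e\in E$ and all $t$. The ISO's surplus is $\sum_{b,t}p_{bt}(d_{bt}(x)-q_{bt})$.

\subsection{The Social Planner's Problem}
The planner's problem (SPP) is to maximize the welfare
\[
W(x,q)=\sum_{i,s}v_{is}x_{is}-\sum_{b,t}c_{bt}(q_{bt})
\]
over feasible allocations with $x$ binary.

This contains the problem of \cite{dahlin}. Discard starts too late to finish, which earn no utility there, and eliminate the auxiliary status variables. In the notation of that paper, the value of a start $s\geq1$ is then
\[
v_{is}=\overline U_i-\frac1{\tau_i}\sum_ta_{ist}\Big(\sum_{r\geq t}u^{dS}_{ir}+\sum_{r\leq t}u^{dE}_{ir}\Big).
\]
Its single bus model has $c_{1t}(q)=c((q-g_t)^+)-c(0)$. Its two bus model has $Q_{1t}=g_t$ and $c_{2t}=c-c(0)$.

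\section{Convex Relaxation and Pricing}
For a \emph{margin} $0\leq\delta\leq F/8$, consider
\begin{align*}
(\text{SPP-R}(\delta))\qquad W^*(\delta)=\max_{x\in\X,\ 0\leq q\leq Q}\quad&W(x,q)\\
\text{s.t.}\quad&\lambda_t:\ f_{0t}(x,q)=-\delta\quad\forall\,t\\
&\mu_{et}:\ |f_{et}(x,q)|\leq F_e-3\delta\quad\forall\,e\in E,\ t.
\end{align*}
This problem procures a reserve $\delta$ at bus 1 and lowers each line limit by $3\delta$. Its feasible set is compact, and contains the point that serves no load and produces $\delta$ at bus 1. The value $W^*=W^*(0)$ is an upper bound on that of (SPP). The following consequence of duality is standard.

\begin{proposition}\label{prop:prices}
Let $(\bar x,\bar q)$ solve (SPP-R$(\delta)$). There are multipliers $\lambda,\mu$ such that, at the prices
\begin{equation}\label{eq:prices}
p_{bt}=\lambda_t+\sum_{e\in E}\mu_{et}H_{eb},
\end{equation}
every option with $\bar x_{is}>0$ solves $(\text{CONS}_i)$, each $\bar q_{bt}$ solves $(\text{GEN}_{bt})$, and
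\begin{equation}\label{eq:slack}
\mu_{et}f_{et}(\bar x,\bar q)=|\mu_{et}|(F_e-3\delta)\quad\forall\,e\in E,\ t.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Extended by zero to negative arguments, the costs are finite convex functions. The constraints are polyhedral, so Lagrange multipliers exist \cite[Sec.~28]{rockafellar}. Let $\mu_{et}$ be the multiplier of the upper line limit minus that of the lower limit. Complementary slackness gives (\ref{eq:slack}). The pair $(\bar x,\bar q)$ maximizes, over $x\in\X$ and $0\leq q\leq Q$, the function
\begin{equation}\label{eq:lagr}
W-\sum_t\lambda_tf_{0t}-\sum_{e\in E,\,t}\mu_{et}f_{et}
=\sum_{i,s}\Big(v_{is}-l_i\sum_ta_{ist}p_{b_it}\Big)x_{is}+\sum_{b,t}\big(p_{bt}q_{bt}-c_{bt}(q_{bt})\big).
\end{equation}
The right side separates into the individual problems.
\end{IEEEproof}

\section{Binary Schedules for Finite Populations}
By Proposition~\ref{prop:prices}, each load is content with any option in the support of $\bar x$. The planner may use this freedom to protect the network. Our main result shows how well this can be done. It involves no assumption on values, costs or limits.

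\begin{theorem}\label{thm:round}
Let
\begin{equation}\label{eq:Delta}
\Delta=700\,l\,\log(2n)\log(2\tau).
\end{equation}
For every $\bar x\in\X$ there is a random binary schedule $X$ with $\mathbb{E}X=\bar x$ such that, in every realization,
\begin{equation}\label{eq:error}
\Big|\sum_bH_{eb}\big(d_{bt}(X)-d_{bt}(\bar x)\big)\Big|\leq\Delta\qquad\forall\,e\in E\cup\{0\},\ t.
\end{equation}
It can be sampled in expected polynomial time, given exact real arithmetic including exponentials and singular value decompositions.
\end{theorem}

The proof uses two lemmas. The first is the only place where the power flow equations enter. It is a form of the classical relation between electrical flows and spanning trees (see \cite{burton,kassel}), and we prove it for completeness.

\begin{lemma}\label{lem:minors}
Every square submatrix of $H$ has determinant of absolute value at most $1$. In particular, $|H_{eb}|\leq1$.
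\end{lemma}
\begin{IEEEproof}
Add a bus $0$, and a line $0$ of unit susceptance from it to bus 1. Let $D$ be the line-bus incidence matrix, with $+1$ at the head and $-1$ at the tail of each line, and with the column of bus $0$ deleted. Let $B$ be the diagonal matrix of susceptances and $L=D^\top BD$. Then $H=BDL^{-1}$, and $D^\top H$ is the identity.

Take a set $R$ of rows and a set $S$ of columns of $H$ with $|R|=|S|$. Form an $n$-row matrix $G$ from the unit rows indexed by $R$ and the rows of $D^\top$ indexed outside $S$. Both $D$ and $G$ are totally unimodular. The matrix $GH$ consists of the rows $R$ of $H$ and the unit rows indexed outside $S$. Hence $|\det H_{R,S}|=|\det(GBD)|/\det L$. By the Cauchy--Binet formula, with $C$ ranging over sets of $n$ lines,
\[
|\det(GBD)|\leq\sum_C|\det G_{\cdot,C}|\,|\det D_{C,\cdot}|\prod_{e\in C}B_e\leq\sum_C(\det D_{C,\cdot})^2\prod_{e\in C}B_e=\det L.
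\]
\end{IEEEproof}

The second lemma brings in time. Split the horizon into consecutive \emph{windows} of $\tau$ slots, the last possibly shorter. An option \emph{meets} a window if it draws power there, so each option meets at most two windows. For a window $\omega$, define
\[
A^\omega_{(e,t),(i,s)}=\frac{l_i}{l}H_{eb_i}a_{ist},\qquad e\in E\cup\{0\},\ t\in\omega.
\]
This matrix has entries in $[-1,1]$ and at most $m=n^2\tau$ rows. Put
\[
\rho=28\min\{\log(2n),\log(2\tau)\}.
\]

\begin{lemma}\label{lem:spectral}
Let $\pi$ be a probability vector on the rows of $A^\omega$, let $S$ be a set of $k\geq1$ options meeting $\omega$, and let $\theta>0$. There is a subspace of $\mathbb{R}^S$ of codimension at most $\rho/\theta$ on which
\[
\sum_r\pi_r(A^\omega\xi)_r^2\leq\theta^2k\,\|\xi\|_2^2.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:spectral}.
\end{IEEEproof}

We now round by a random walk. Holding constraints fixed while they involve many fractional variables is an idea of Beck and Fiala \cite{beck}, and Bansal \cite{bansal} gives a general mean preserving form of it. Steering by an exponential potential while avoiding large eigendirections follows \cite{levy,blv,pesenti}. We give each window its own potential, which never increases. This avoids a union bound over the horizon.

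\begin{IEEEproof}[Proof of Theorem~\ref{thm:round}]
Start from $x=\bar x$. At a given step, let $k>0$ be the number of fractional coordinates of $x$. Let $S_\omega$ be the set of those that meet $\omega$, and $k_\omega=|S_\omega|$. Then $\sum_\omega k_\omega\leq2k$. Define
\[
z^\omega(x)=\frac{A^\omega(x-\bar x)}{6\rho},\qquad V_\omega(x)=\sum_{j\text{ meets }\omega}x_j(1-x_j),\qquad
\Psi_\omega(x)=\ln\sum_r\cosh z^\omega_r(x)+\ln\big(1+V_\omega(x)\big).
\]
Note that $V_\omega(x)\leq k_\omega/4$.

\emph{Choosing a direction.} We seek $\xi\neq0$, supported on the fractional coordinates, with $\sum_s\xi_{is}=0$ for each load. A load with a fractional coordinate has at least two, so these are at most $k/2$ equations. Each window adds equations as follows.
\begin{enumerate}
\item If $k_\omega>10m$, require $A^\omega\xi=0$.
\item If $10\leq k_\omega\leq10m$, require $\langle\nabla\Psi_\omega(x),\xi\rangle=0$. Also require the restriction $\xi_\omega$ of $\xi$ to $S_\omega$ to lie in the subspace of Lemma~\ref{lem:spectral}, with $\pi_r$ proportional to $\cosh z^\omega_r(x)$ and $\theta=10\rho/k_\omega$.
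\item If $k_\omega<10$, require nothing.
\end{enumerate}
Each window contributes at most $k_\omega/5$ equations. The total is at most $k/2+2k/5<k$, so there is a solution with $\|\xi\|_1=1$.

\emph{Taking a step.} Let $\alpha$ and $\beta$ be the largest numbers in $(0,1]$ with $x+\alpha\xi\in\X$ and $x-\beta\xi\in\X$. Move to the first point with probability $\beta/(\alpha+\beta)$, and to the second otherwise. The walk is a bounded martingale, and integral coordinates never change.

Let $k_0\leq M(T+1)$ be the total number of coordinates. If $\alpha=\beta=1$, then $\|x\|_2^2$ rises in expectation by $\|\xi\|_2^2\geq1/k_0$. Otherwise it does not fall in expectation, and the shorter move, which has probability at least $1/2$, makes another coordinate integral. So the sum of $\|x\|_2^2$ and the number of integral coordinates rises in expectation by at least $1/k_0$ per step. This sum is at most $2k_0$. The walk therefore reaches a binary $X$ in at most $2k_0^2$ expected steps, and $\mathbb{E}X=\bar x$. The subspaces in case 2 are found by singular value decomposition, so each step takes polynomially many of the stated operations.

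\emph{The potential does not increase in case 2.} Consider a move $\gamma\xi$ with $|\gamma|\leq1$. It changes $z^\omega$ by $u=\gamma A^\omega\xi/(6\rho)$, and $|u_r|\leq1$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$,
\[
\cosh(z_r+u_r)\leq\cosh z_r+u_r\sinh z_r+u_r^2\cosh z_r.
\]
Also $V_\omega(x+\gamma\xi)=V_\omega(x)+\gamma\langle\nabla V_\omega(x),\xi\rangle-\gamma^2\|\xi_\omega\|_2^2$. Concavity of the logarithm gives
\[
\Psi_\omega(x+\gamma\xi)-\Psi_\omega(x)\leq\gamma\langle\nabla\Psi_\omega(x),\xi\rangle+\sum_r\pi_ru_r^2-\frac{\gamma^2\|\xi_\omega\|_2^2}{1+V_\omega(x)}
\leq\frac{\gamma^2\|\xi_\omega\|_2^2}{k_\omega}\Big(\frac{100}{36}-\frac{100}{35}\Big)\leq0.
\]
Here we used both requirements of case 2, and $1+V_\omega\leq k_\omega/10+k_\omega/4=0.35k_\omega$.

\emph{The error.} Fix $\omega$. The number $k_\omega$ never increases. When it is first at most $10m$, we still have $z^\omega=0$, so $e^{\Psi_\omega}\leq m(1+2.5m)\leq3.5m^2$. This bound persists up to and including the first point with $k_\omega<10$. At that point $|z^\omega_r|\leq\ln(7m^2)$ for all $r$. Afterwards at most nine coordinates meeting $\omega$ change, each by at most one. Since $\rho\geq28$,
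\[
\|A^\omega(X-\bar x)\|_\infty\leq6\rho\ln(7m^2)+9\leq6\rho\ln(8n^4\tau^2)\leq36\rho\,(\ln2)\max\{\log(2n),\log(2\tau)\}.
\]
As $36\cdot28\ln2<700$, multiplying by $l$ gives (\ref{eq:error}).
\end{IEEEproof}

\section{Market Mechanism for Finite and Replicated Economies}
Let $\Delta$ be given by (\ref{eq:Delta}), and suppose $\Delta\leq F/8$. The mechanism is as follows.
\begin{enumerate}
\item Loads and generators report their characteristics.
\item The planner finds a solution $(\bar x,\bar q)$ of (SPP-R$(\Delta)$) and posts the prices (\ref{eq:prices}).
\item The planner draws $X$ from Theorem~\ref{thm:round} and starts the loads accordingly.
\item Generators produce $q_{bt}=\gamma_t\bar q_{bt}$, where $\gamma_t=\sum_bd_{bt}(X)/\sum_b\bar q_{bt}$. All energy actually consumed or produced is settled at the posted prices.
\end{enumerate}

\begin{theorem}\label{thm:mech}
Suppose $\varepsilon=8\Delta/F\leq1$. In every realization of the mechanism:
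\begin{enumerate}
\item[(a)] The allocation $(X,q)$ is feasible.
\item[(b)] Each load receives an option solving $(\text{CONS}_i)$, and each generator earns at least $(1-\varepsilon)\phi_{bt}$. In particular, the mechanism is ex-post individually rational.
\item[(c)] The ISO's surplus is nonnegative. It is zero if no line constraint of (SPP-R$(\Delta)$) binds, as on a single bus.
\item[(d)] $W(X,q)\geq(1-\varepsilon)W^*$.
\end{enumerate}
Moreover, $\mathbb{E}\,W(X,q)\geq W^*(\Delta)$.
\end{theorem}
\begin{IEEEproof}
(a) Let $G_t=\sum_b\bar q_{bt}=\sum_bd_{bt}(\bar x)+\Delta>0$. Row $0$ of (\ref{eq:error}) gives
\begin{equation}\label{eq:curtail}
0\leq(1-\gamma_t)G_t\leq2\Delta.
\end{equation}
Thus $0\leq q\leq\bar q$, and supply equals demand by the choice of $\gamma_t$. By (\ref{eq:error}), (\ref{eq:curtail}) and $|H_{eb}|\leq1$, each line flow differs from $f_{et}(\bar x,\bar q)$ by at most $3\Delta$. So the line limits hold.

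(b) The support of $X$ lies in that of $\bar x$. Each load therefore obtains $U_i$, which is nonnegative because option $0$ is available. A generator's profit is concave in its output and vanishes at zero, so it earns at least $\gamma_t\phi_{bt}\geq0$. By (\ref{eq:curtail}), it remains to show that $G_t\geq F/4$ whenever $\phi_{bt}>0$. In that case $p_{bt}>0$. If some $\mu_{et}\neq0$, then (\ref{eq:slack}) gives
\[
\tfrac58F\leq|f_{et}(\bar x,\bar q)|\leq\sum_{b'}\big(d_{b't}(\bar x)+\bar q_{b't}\big)\leq2G_t.
\]
Otherwise $p_{1t}=p_{bt}>0$. Bus 1 then sells all its free output, and $G_t\geq g_t\geq F$.

(c) By (\ref{eq:prices}) and power balance, the surplus equals $\sum_{e\in E,t}\mu_{et}f_{et}(X,q)$. By (\ref{eq:slack}) and the flow bound in (a),
\begin{equation}\label{eq:rent}
\mu_{et}f_{et}(X,q)\geq|\mu_{et}|(F_e-6\Delta)\geq(1-\varepsilon)|\mu_{et}|F_e\geq0.
\end{equation}
If no line constraint binds, then $\mu=0$.

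(d) Let $\Lambda=\sum_iU_i+\sum_{b,t}\phi_{bt}+\sum_{e\in E,t}|\mu_{et}|F_e$. Applying the identity (\ref{eq:lagr}) to a solution of (SPP-R$(0)$) gives $W^*\leq\Lambda$. Applying it to $(X,q)$, with (b) and (\ref{eq:rent}), gives $W(X,q)\geq(1-\varepsilon)\Lambda$.

The last assertion follows from $\mathbb{E}X=\bar x$, $q\leq\bar q$ and monotonicity of the costs.
\end{IEEEproof}

This proof applies to any number $\Delta\in(0,F/8]$ for which lotteries with the correct means and satisfying (\ref{eq:error}) exist.

\begin{remark}
Free output can be dispensed with at an additive cost. Let $F\geq8\Delta$ be any number at most every $F_e$ and every $Q_{1t}$. Feasibility, individual rationality and (c) are unaffected. For (d), only slots with all $\mu_{et}=0$ and $\lambda_t>0$ need a new argument. There the generators together forgo at most $(1-\gamma_t)\lambda_tG_t\leq2\Delta\lambda_t\leq\varepsilon(\phi_{1t}+c_{1t}(F))$. Hence $W(X,q)\geq(1-\varepsilon)W^*-\varepsilon\sum_tc_{1t}(F)$.
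\end{remark}

Following \cite{dahlin}, the \emph{$N$-replica} of a market replaces load $i$ by $N$ copies with demand $l_i/N$ and values $v_{is}/N$.

\begin{corollary}
Let $\Delta$ and $W^*$ refer to the original market. For $N\geq8\Delta/F$, the mechanism applied to the $N$-replica satisfies (a)--(d) with $\varepsilon=8\Delta/(NF)$.
\end{corollary}
\begin{IEEEproof}
Replication divides $l$, and hence the margin, by $N$. Averaging over copies shows that it leaves $W^*(\delta)$ unchanged for every $\delta$.
\end{IEEEproof}

Letting $N\to\infty$ recovers the exactness proved in \cite{dahlin}, now on every network and with an explicit rate.

\section{Necessity of the Margin}
Theorem~\ref{thm:mech} says that indivisibility costs no more than imposing the margin $\Delta$ on the relaxation. The next result shows that it can cost more than a fixed fraction of that margin does.

\begin{theorem}\label{thm:lower}
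For each integer $h\geq1$ there are two markets with unit demands and $F\geq h/2$, having respectively
\begin{enumerate}
\item[(a)] $n=2$ and $\tau=T=2^h$;
\item[(b)] $n=3\cdot2^h$, $\tau=1$ and $T=2$.
\end{enumerate}
In both markets, for every odd $N$, every feasible binary allocation of the $N$-replica has welfare at most
\[
W^*-\frac{h}{32N}<W^*\Big(\frac{h}{1000N}\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

In these replicas, the margin (\ref{eq:Delta}) is $O(h/N)$. If Theorem~\ref{thm:round} held with margin $h/(1000N)$, the last assertion of Theorem~\ref{thm:mech} would contradict Theorem~\ref{thm:lower}. So over markets with at most $n\geq2$ buses and durations at most $\tau$, the margin is optimal up to a constant factor when either parameter is bounded. The rate $1/N$ is also optimal. We do not claim that the logarithms are optimal in the welfare ratio of Theorem~\ref{thm:mech}(d).

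\section{Radial Networks}
Distribution networks are usually trees. In that case the rounding problem is close to Tusn\'ady's problem on the discrepancy of rectangles. The upper bound below adapts Nikolov's argument for that problem \cite{nikolov}, and the lower bound is a reduction from a recent theorem of Wei \cite{wei}.

\begin{theorem}\label{thm:radial}
There are absolute constants $C_0,c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] If the network is a tree, the lottery of Theorem~\ref{thm:round} exists with $\Delta=C_0\,l\log(2T)\sqrt{\log(2nT)}$. No claim is made about sampling time.
\item[(b)] For every large $K$ there are a market on a path, with $n=K+1$, $\tau=K$, $T=2K$ and unit demands, and a schedule $\bar x$ such that no lottery with mean $\bar x$ satisfies (\ref{eq:error}) with $\Delta<c_0\log^{3/2}K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:radial}.
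\end{IEEEproof}

Part (b) shows that (\ref{eq:Delta}) cannot be replaced by $O(l\log(2n\tau))$. It also shows that (\ref{eq:Delta}) is within a factor $O(\sqrt{\log n})$ of optimal when $\log n$ and $\log\tau$ are comparable.

\section{Conclusion}
Under DC power flow, a margin polylogarithmic in the number of buses and the longest duration absorbs the indivisibility of any finite population of non-preemptive loads. When line limits and free supply are large relative to this margin, nodal prices support a feasible and nearly efficient schedule without subsidy.

Several questions remain. For meshed networks with $n$ and $\tau$ of order $K$, the optimal rounding error lies between the orders $l\log^{3/2}K$ and $l\log^2K$. The constant $700$ has not been optimized, and is too large to serve as an operating rule. Line losses, AC power flow and strategic reporting are not treated here.

\appendices

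\section{Proof of Lemma \ref{lem:spectral}}\label{app:spectral}
Number the slots of $\omega$ from $1$ to $T_\omega\leq\tau$. For a row $r=(e,t)$ and an option $j=(i,s)\in S$, write $t_r=t$ and $Z_{rj}=(l_i/l)H_{eb_i}$. The matrix $Z$ arises from $H$ by selecting and repeating rows and columns, and scaling columns by factors at most one. So it has rank at most $n$, and by Lemma~\ref{lem:minors} its minors are at most one in absolute value. Each option occupies an interval of $\omega$. Hence, for some $1\leq s_j<s_j'\leq T_\omega+1$,
\begin{equation}\label{eq:steps}
A^\omega_{rj}=Z_{rj}\one[s_j\leq t_r]-Z_{rj}\one[s'_j\leq t_r].
\end{equation}
We study the first term, through the matrix $Y_{rj}=\sqrt{\pi_r/k}\,Z_{rj}\one[s_j\leq t_r]$. The second is treated identically, ignoring its zero columns with $s'_j=T_\omega+1$.

\emph{A count of singular values.} For any matrix $Y$ with singular values $\sigma_\nu$, let
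\[
\psi(Y)=\sum_\nu\min\{1,\sigma_\nu^2/\theta^2\}=\min_{Y'}\big(\operatorname{rank}Y'+\theta^{-2}\|Y-Y'\|_F^2\big).
\]
The equality is the Eckart--Young theorem. At most $\psi(Y)$ singular values exceed $\theta$.

A \emph{rectangle} is a product of a set of rows and a set of columns. Suppose the nonzero entries of $Y$ are covered by rectangles no two of which share an entry, and let $Y_I$ be the corresponding submatrices. Then
\begin{equation}\label{eq:subadd}
\psi(Y)\leq\sum_I\psi(Y_I).
\end{equation}
Indeed, take a minimizer for each $Y_I$, pad it with zeros, and let $Y'$ be the sum. Rank is subadditive, and the squared errors add because their supports are disjoint.

\emph{The rectangles.} Start with $I=\{1,\dots,T_\omega\}$ at depth $0$. Choose a pivot $c\in I$, and assign to $I$ the rectangle
\[
\{r:t_r\in I,\ t_r\geq c\}\times\{j:s_j\in I,\ s_j\leq c\}.
\]
Recurse on the parts of $I$ strictly left and strictly right of $c$, when they are nonempty. Every pair with $s_j\leq t_r$ is covered exactly once, and no other pair is covered.

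Let $\pi(I)=\sum_{r:t_r\in I}\pi_r$, $w(I)=|\{j:s_j\in I\}|/k$ and $\alpha_I=\sqrt{\pi(I)w(I)}$. There are at most $2^d$ intervals at depth $d$, and they are disjoint. By Cauchy--Schwarz, $\sum\alpha_I\leq1$ at each depth.

Expanding in minors and using the bound on the minors of $Z$,
\[
\det(\mathrm{Id}+\theta^{-2}Y_I^\top Y_I)=\sum_{\nu\geq0}\theta^{-2\nu}\sum_{|R|=|C|=\nu}\big(\det(Y_I)_{R,C}\big)^2
\leq\sum_{\nu\geq0}\theta^{-2\nu}\frac{\pi(I)^\nu}{\nu!}\frac{w(I)^\nu}{\nu!}\leq e^{2\alpha_I/\theta}.
\]
(This use of Cauchy--Binet is as in \cite{jiang}.) Since $\min\{1,y\}\leq\log(1+y)$ for $y\geq0$, we get $\psi(Y_I)\leq3\alpha_I/\theta$. Also $Y_I$ has rank at most $n$, and $\|Y_I\|_F\leq\alpha_I$. Thus
\begin{equation}\label{eq:block}
\psi(Y_I)\leq\min\{n,\ 3\alpha_I/\theta,\ \alpha_I^2/\theta^2\}.
\end{equation}

\emph{Two choices of pivots.} First take each pivot to be a midpoint. There are then at most $\log(2\tau)$ depths, and (\ref{eq:subadd}) and (\ref{eq:block}) give $\psi(Y)\leq3\log(2\tau)/\theta$.

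Alternatively, take each pivot to be a median of $\pi+w$ on $I$, so that each child has at most half the weight of $I$. At depth $d$ we then have $\alpha_I\leq(\pi(I)+w(I))/2\leq2^{-d}$. So depth $d$ contributes at most
\[
\min\{n2^d,\ 3/\theta,\ 2^{-d}/\theta^2\}.
\]
The depths with $2^d\leq1/(n\theta)$ contribute at most $2/\theta$ in total, as do those with $2^d\geq1/\theta$. At most $\log(2n)$ depths lie in between. Hence $\psi(Y)\leq7\log(2n)/\theta$.

Taking the better choice gives $\psi(Y)\leq\rho/(4\theta)$ for every $\theta>0$. Apply this at threshold $\theta/2$ to both terms of (\ref{eq:steps}). Each weighted matrix has norm at most $\theta/2$ on a subspace of codimension at most $\rho/(2\theta)$. On the intersection of the two subspaces, their difference has norm at most $\theta$, as claimed.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Both markets embed the Haar system, a known source of discrepancy lower bounds \cite{kunisky}. Let $K=2^h$. Let $J$ range over the $K-1$ dyadic subintervals of $\{1,\dots,K\}$ with at least two elements. Let $\chi_J$ equal $1$ on the left half of $J$, $-1$ on the right half, and $0$ elsewhere. If $|z_J|\geq1/(2N)$ for all $J$, then $\zeta=\sum_Jz_J\chi_J$ satisfies
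\begin{equation}\label{eq:haar}
\max_y\zeta(y)\geq\frac h{2N},\qquad |z_J|\leq\|\zeta\|_\infty\quad\forall\,J.
\end{equation}
For the first inequality, descend from the whole interval, always entering the half where $z_J\chi_J>0$. The second holds because $z_J$ is the average of $\zeta\chi_J$ over $J$.

Each market has one \emph{switch} load for each $J$, with two starts of value $h$. It also has groups of $h$ \emph{base} loads, each with one start of value $1$. All other options have value $0$. Only bus 1 generates, at no cost, with $Q_{1t}=g_t=M+h$. Let $x^\circ$ give each base load its valued start and split each switch load equally between its two valued starts. Certain lines are called \emph{feeder} lines. Their limits equal their flows under $x^\circ$, which will be the same in all slots. All other lines have limit $M+h$. Since $x^\circ$ is feasible and gives each load its highest value, it attains $W^*$.

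Consider a binary schedule of the $N$-replica in which every switch copy has a valued start. Let $1/2+z_J$ be the fraction of copies of $J$ at the earlier start. As $N$ is odd, $|z_J|\geq1/(2N)$. We construct the markets so that
\begin{equation}\label{eq:excess}
\text{on some feeder line in some slot, the flow due to switch loads exceeds that under $x^\circ$ by at least }\frac h{32N}.
\end{equation}

\emph{Market (a).} All loads are at bus 2, and the only line is a feeder line. Switch load $J$ has duration $|J|/2$, and its valued starts occupy the two halves of $J$. There is one group of base loads, of duration $T=K$. The line limit is $3h/2$. The excess flow in slot $t$ is $\zeta(t)$, so (\ref{eq:haar}) gives (\ref{eq:excess}).

\emph{Market (b).} Take two paths $u_0,\dots,u_K$ and $u'_0,\dots,u'_K$, where $u_0=u'_0$ is bus 1. Their lines $e_y=(u_{y-1},u_y)$ and $e'_y=(u'_{y-1},u'_y)$ are the feeder lines, and have unit susceptance. For $J=(\alpha,\beta]$ with $\kappa=(\alpha+\beta)/2$, add a bus $b_J$. Tie it to $u_\kappa$, $u'_\alpha$ and $u'_\beta$ with susceptances $2\eta$, $\eta$ and $\eta$. There are $3K$ buses. All durations are one. Switch load $J$ is at $b_J$ and values both slots. Each of $u_K$ and $u'_K$ has one group of base loads for each slot.

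Multiply the phase angles at the buses $b_J$ by $\eta$. The power flow equations in these variables depend continuously on $\eta$ and are nonsingular at $\eta=0$. At $\eta=0$, a withdrawal at $b_J$ divides among its ties in the ratio $2:1:1$, and all other ties carry nothing. Hence, as $\eta\to0$,
\[
H_{e_yb_J}-H_{e'_yb_J}\longrightarrow\tfrac12\one[y\leq\kappa]-\tfrac14\one[y\leq\alpha]-\tfrac14\one[y\leq\beta]=\tfrac14\chi_J(y).
\]
For each feeder line $e$, we also have $H_{eu_K}+H_{eu'_K}\to1$, and the flow under $x^\circ$ tends to at least $h$. Fix $\eta>0$ so small that the displayed differences are within $1/(8K)$ of their limits, and that $H_{eu_K}+H_{eu'_K}\geq1/2$ and $F_e\geq h/2$ on every feeder line.

Take $y$ maximizing $|\zeta(y)|$. By (\ref{eq:haar}), the excess flows on $e_y$ and $e'_y$ in slot 1 differ by at least
\[
\tfrac14\|\zeta\|_\infty-\frac1{8K}\sum_J|z_J|\geq\tfrac18\|\zeta\|_\infty\geq\frac h{16N}.
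\]
One of them has absolute value at least $h/(32N)$. The excess in slot 2 is the negative of that in slot 1, so (\ref{eq:excess}) holds.

\emph{Welfare.} Take a feasible binary allocation of either replica. If some switch copy lacks a valued start, the loss from $W^*$ is at least $h/N$. Otherwise (\ref{eq:excess}) applies. A base copy denied its valued start changes the flow in question by at most $1/N$ and loses value $1/N$. Feasibility thus forces a loss of at least $h/(32N)$.

Now let $\delta=h/(1000N)$, and modify $x^\circ$ by leaving an amount $6\delta$ of each base group unserved. Every feeder flow falls by between $3\delta$ and $12\delta$, and stays nonnegative. Flows on other lines are at most $M$ in absolute value, and bus 1 can supply the reserve. The result is feasible for (SPP-R$(\delta)$). There are at most four base groups, so $W^*(\delta)\geq W^*-24\delta>W^*-h/(32N)$.\hfill$\blacksquare$

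\section{Proof of Theorem \ref{thm:radial}}\label{app:radial}
(a) We use the following theorem of Banaszczyk \cite{banaszczyk}. Suppose $k$ vectors have Euclidean norm at most $1/5$, and a symmetric convex body has standard Gaussian measure at least $1-1/(2k)$. Then the vectors can be signed so that all their partial sums lie in the body.

Let $h=\lceil\log T\rceil+1$, and index coordinates by the dyadic subintervals of $\{1,\dots,2^{h-1}\}$. Let $\alpha_t$ indicate a partition of $\{1,\dots,t\}$ into at most $h$ dyadic intervals. Let $\beta_s$ indicate the $h$ dyadic intervals containing $s\leq T$, and put $\beta_{T+1}=0$. Then $\langle\alpha_t,\beta_s\rangle=\one[s\leq t]$ for $t\leq T$. Put $w_{i0}=0$ and $w_{is}=(l_i/l)(\beta_s-\beta_{s+\tau_i})$. We have
\[
\langle\alpha_t,w_{is}\rangle=(l_i/l)a_{ist},\qquad\|\alpha_t\|_2\leq\sqrt h,\qquad\|w_{is}\|_2\leq2\sqrt h.
\]

The schedule $\bar x$ is a convex combination of vertices of $\{x\in\X:d(x)=d(\bar x)\}$. A vertex with $k$ fractional coordinates satisfies $k\leq k/2+nT$. So we may assume that $\bar x$ has at most $2nT$ fractional coordinates. We may also assume that they are dyadic rationals. The general case follows by approximating $\bar x$ within its face of $\X$ and taking a convergent subsequence of distributions on the finite set of binary schedules.

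We round one binary digit at a time, as in \cite{lsv}. Suppose all coordinates are multiples of $2^{-r}$, with $r\geq1$. Each load has an even number of coordinates that are odd multiples. Pair them within each load, and associate the vector $w_{is}-w_{is'}$ with the pair $(s,s')$. There are at most $nT$ pairs. Order them by a depth first traversal of the buses from bus 1.

Let $R=\sqrt{2\ln(8nT^2)}$. By a union bound, the set $\{y:|\langle\alpha_t,y\rangle|\leq R\sqrt h\ \forall\,t\}$ has Gaussian measure at least $1-1/(4nT)$. Intersect it with a large ball, and apply Banaszczyk's theorem to the vectors divided by $20\sqrt h$. This gives signs for which every partial sum of the original vectors has inner product at most $20Rh$ in absolute value with every $\alpha_t$. Reverse all signs with probability $1/2$, and shift mass $2^{-r}$ within each pair according to its sign.

This step stays in $\X$, preserves the mean, and leaves only multiples of $2^{-r+1}$. Up to sign, each row of $H$ is the indicator of the buses in a rooted subtree, and these are consecutive in the traversal. So the step changes each sum in (\ref{eq:error}) by at most $2^{-r}\cdot40Rhl$. Summing over $r$ gives the bound $40Rhl$, which has the required order.

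(b) Wei \cite{wei} proves that for some constant $c>0$ and all large $K$, with positive probability $K$ independent uniform points in the unit square have the following property. Every $\pm1$ coloring of the points has imbalance at least $c\log^{3/2}K$ in some axis-parallel rectangle anchored at the origin. Passing to ranks, we obtain a permutation $\sigma$ of $\{1,\dots,K\}$ such that, for all $\chi\in\{\pm1\}^K$,
\[
\max_{1\leq y,t\leq K}\Big|\sum_{j\leq y:\ \sigma(j)\leq t}\chi_j\Big|\geq c\log^{3/2}K.
\]
On a path with bus 1 at one end, place load $j$ at distance $K+1-j$ from bus 1, and give it duration $K$. Let $\bar x$ put mass $1/2$ on start $\sigma(j)$ and mass $1/2$ on no service. A lottery with mean $\bar x$ uses only these options. In any realization, set $\chi_j=1$ if load $j$ is served and $\chi_j=-1$ otherwise. For each $y$, some line carries exactly the loads $j\leq y$. Its flow error in slot $t\leq K$ is half the displayed sum in absolute value. The claim follows with $c_0=c/2$.\hfill$\blacksquare$

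\end{document}
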